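# Balanced Partnership Contracts for Many Projects: Efficiency and Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study risk-neutral partners who work simultaneously on many independent copies of a project with finitely many actions and outputs. Their contract depends only on the outputs and must distribute all the revenue. There is no mediator and no communication. We show that first-best welfare per project is approached in exact Nash equilibrium if each action is the uniquely cheapest way for its partner to produce its output distribution, whatever mixed actions the others use. The same conclusion holds whenever there are two partners with two actions each. For general technologies we determine the limit second-best welfare for almost all costs, provided that there are two partners or that each partner can affect output when the others take their cheapest actions. If revenue is nonnegative, all shares can be nonnegative. An example shows that discarding output can remain valuable for any number of projects.

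## 1 Introduction

Partners who divide all their revenue among themselves cannot all be residual claimants. Holmström (1982) concluded that efficient team production requires someone to break the budget. Cheng (2004) lets the partners break it themselves by discarding output. He shows that a strategy profile can then be implemented exactly when it is admissible, meaning that no partner has a cheaper non-detectable deviation. He also obtains a dual formula for the waste, and solves the case of two partners, two actions and two outputs.

The question behind both papers is whether the budget has to be broken. We study this question for a finite partnership of risk-neutral partners who carry out many independent copies of a project at the same time. The contract sees only the outputs and distributes exactly the revenue. There is no later play in which surplus could be destroyed.

Our first result is that a strict form of admissibility is enough. If every action is strictly admissible against every mixed profile of the other partners, then welfare per project approaches the first best. This covers the usual assumptions on a finite grid of efforts: expected revenue strictly increasing and concave in each effort, and costs increasing and strictly convex. The output of a project need not contain any information about who deviated. The first best is also approached whenever there are two partners with two actions each.

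Our second result concerns arbitrary finite technologies. We identify a class of unidentifiable deviations, called disguises, which survive any number of projects. They give upper and lower bounds on limit welfare in terms of one-project data. The bounds coincide for almost all costs if there are two partners, or if each partner can affect output when the others take their cheapest actions. The limit can be strictly below the first best. Both results hold with limited liability when revenue is nonnegative.

The contracts use the outputs of the individual projects, not just their total. The number of projects required by our proof is very large, and we do not claim that the equilibrium is unique.

Earlier ways around Holmström's theorem need something that we do without. With one project, implementing an efficient profile requires that unidentifiable deviations be unprofitable in total (Legros and Matsushima (1991), d'Aspremont and Gérard-Varet (1998)). Legros and Matthews (1993) approach efficiency with mixed strategies, but with deterministic output and large fines. Kandori (2003) uses communication, and Rahman and Obara (2010) use a mediator whose secret recommendations enter the contract. We build on the contracts of Legros and Matthews and of Rahman and Obara.

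Linking many problems is also a familiar idea. It reduces the destruction of surplus in Abreu, Milgrom and Pearce (1991) and Chan and Zhang (2019). It reduces a single agent's rent in Laux (2001) and Saig, Talgam-Cohen and Tolkowsky (2026), and it overcomes hidden information in Jackson and Sonnenschein (2007). Here it allows the contract to read the partners' secret randomizations from the outputs. The difficulty is that a deviator can forge what is read. Similar attacks appear in information theory (Csiszár and Narayan (1988)). In particular, our disguises resemble the spoofing attacks of Sangwan, Bakshi, Dey and Prabhakaran (2021), and the two-person case of condition (4) below appears in their capacity bound. Those papers have no costs or equilibrium constraints.

Section 2 gives the model and an example. Section 3 defines disguises and states the bounds. Section 4 derives two duality results, which are used in Section 5 to construct the contracts. Sections 6 and 7 treat the first best and the second best.

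## 2 Exact Budget Constraints

There are $n\ge2$ partners. Partner $i$ has a finite set $A_i$ of at least two actions, with costs $v_i(a_i)$. A profile $a$ generates a distribution $\pi(a)$ on a finite output set $Y$, and output $y$ yields revenue $r(y)$. We extend $\pi$ and $v_i$ to independent mixed strategies and write

$$E(\alpha)=r\cdot\pi(\alpha),\qquad W(\alpha)=E(\alpha)-\sum_i v_i(\alpha_i),\qquad W^*=\max_a W(a).$$

Pure actions are identified with point masses, and $\|\cdot\|$ is the $\ell^1$ norm. We shall often use the fact that, for a pure action $a_i$, the distance $\|\beta_i-a_i\|=2(1-\beta_i(a_i))$ is affine in $\beta_i\in\Delta(A_i)$.

With $T$ projects, each partner chooses a plan in $A_i^T$, and all choose simultaneously. Costs are additive, and outputs are independent given the plans. A contract $s_i:Y^T\to\mathbb R$ is *balanced* if, for all outputs,

$$\sum_i s_i(y_1,\dots,y_T)=\sum_t r(y_t).\tag{1}$$

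Each partner maximizes his expected share minus his cost.

Let $V_T$ be the supremum of welfare per project over balanced contracts and their mixed Nash equilibria. When $r\ge0$, let $V_T^+$ be the supremum under the further constraint $s_i\ge0$. Separate contracts can be used for separate groups of projects, so $TV_T$ and $TV_T^+$ are superadditive. Hence $V_T$ and $V_T^+$ converge to their suprema, denoted by $V_\infty$ and $V_\infty^+$.

**Example 1** In the example of Cheng (2004), revenue is 24 or 12, and work costs each of two partners 3.5. High revenue has probability $2/3$, $1/6$ or $0$ when two, one or none of them work. The first best is 13. With one project, the optimum is 12 under (1) and $12\frac13$ if output can be discarded.

Suppose that a mediator tells partner 1 to work, and secretly tells partner 2 to shirk with probability $\varepsilon$. If partner 2 is told to work, she receives the whole increment of 12 from high revenue. If she is told to shirk, she finances a bonus of $24/\varepsilon$ to partner 1 for high revenue. Both obey, and welfare is $13-2.5\varepsilon$. This is the device of Rahman and Obara (2010). Our results give $V_\infty^+=13$, with neither the mediator nor negative shares.

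Any gain from linking requires a partner to correlate his own actions across projects. If actions are independent across projects, then averaging the contract over all outputs but $y_t$ gives, up to constants, a balanced one-project contract implementing the profile played on project $t$.

## 3 Defining Sound Strategy Profiles

We look for unidentifiable deviations that are available however the partners randomize over plans. A deviator can garble his own plan. He can also simulate the random plans of the others. The following definition includes both possibilities.

Let $\alpha$ have support $S=\prod_k S_k$. A *table* is an $n\times n$ array $\xi=(\xi_k^m)$ with $\xi_k^m\in S_k$. In expectations over tables, the entries are independent and $\xi_k^m\sim\alpha_k$. A *pattern* $c$ assigns an index $c(i,k)\in\{1,\dots,n\}$ to each ordered pair $i\ne k$. Write

$$\xi_k^{(i)}=\xi_k^{c(i,k)},\qquad \xi^{(i)}=(\xi_k^{(i)})_{k\ne i}.$$

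When $i$ deviates, $\xi^{(i)}$ represents the true actions of the others, and the remaining entries represent his private simulations.

A *disguise* at $\alpha$ with pattern $c$ is a collection of maps $\beta_i$ from tables to $\Delta(A_i)$ such that $\beta_i$ does not depend on the entries $\xi^{(i)}$ and, for some map $\eta$,

$$\pi(\beta_i(\xi),\xi^{(i)})=\eta(\xi)\quad\text{for all } i\text{ and }\xi.\tag{2}$$

Its *gain* is

$$G(\alpha,\beta)=\mathbb E\Big[r\cdot\eta(\xi)-\sum_i v_i(\beta_i(\xi))\Big]-W(\alpha).\tag{3}$$

It is *trivial* if $\beta_k(\xi)=\xi_k^{(i)}$ for all $\xi$ and all $i\ne k$. A trivial disguise has zero gain.

A pattern is *consistent* if $c(i,k)$ does not depend on $i$. With two partners every pattern is consistent. A *simple disguise* is a collection of maps $P_i:S_i\to\Delta(A_i)$ such that

$$\pi(P_i(a_i),a_{-i})\text{ is independent of } i\text{, for every } a\in S.\tag{4}$$

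It defines a disguise with any consistent pattern.

A *portfolio* is a finite list of profiles $(\alpha^1,\dots,\alpha^L)$, and its welfare is the average of the $W(\alpha^\ell)$. A disguise of a portfolio consists of one disguise at each $\alpha^\ell$, all with the same pattern. Its gain is the sum of their gains, and it is trivial if they all are. The portfolio is *sound* if no disguise has positive gain, and *strictly sound* if every nontrivial disguise has negative gain. A single profile is a portfolio of length one.

Two observations will be used repeatedly.

**(F1)** Given the supports and the pattern, the disguises form a possibly empty polytope which does not depend on the probabilities or the costs. The gain is affine on it, and at most one of its points is trivial. Thus strict soundness need only be checked at finitely many vertices, and it survives small changes of the profiles that preserve their supports.

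**(F2)** Suppose that $c(i,k)$ does not depend on $i$ whenever $|S_k|\ge2$. Fixing the entries that occur in no $\xi^{(i)}$ turns a disguise into a simple one. The original gain is a positively weighted average of the gains of these simple disguises, and the original disguise is trivial exactly when they all are. For such patterns it is therefore enough to check simple disguises.

Let $\overline V$ and $\underline V$ be the suprema of welfare over sound and strictly sound portfolios respectively, with $\sup\emptyset=-\infty$.

**Proposition 2** *In any equilibrium of a balanced contract, the marginal profiles $(\alpha^1,\dots,\alpha^T)$ form a sound portfolio. Hence $V_T\le\overline V$ for every $T$.*

**Proof.** Take a disguise $(\beta^t)$ of this portfolio. Consider an $n\times n$ array of independent plans, with row $k$ drawn from the equilibrium strategy of partner $k$. Its $t$-th coordinate $\xi^t$ is a random table for $\alpha^t$.

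Partner $i$ can deviate as follows. The actual plans of the others occupy the positions $(k,c(i,k))$. He draws the other entries privately and then plays $\beta_i^t(\xi^t)$, independently across projects. This is feasible because $\beta_i^t$ does not depend on the entries he cannot see.

By (2), all $n$ deviations produce the same distribution on $Y^T$. By (1), the expected shares of the $n$ deviators therefore add up to expected revenue under this distribution. The sum of the $n$ incentive constraints is thus $\sum_t G(\alpha^t,\beta^t)\le0$. ∎

Apart from ties, disguises are the only obstacle.

**Theorem 3** *In every finite partnership,*

$$\underline V\le V_\infty\le\overline V.\tag{5}$$

*If $r\ge0$, the same bounds hold for $V_\infty^+$.*

The lower bounds are proved in the next two sections.

## 4 Duality

It is enough to treat a single profile. Indeed, regard $L$ projects as one project with output set $Y^L$, and a portfolio as the profile that plays its members independently. Given a disguise at this profile, take its marginal on project $\ell$ and average over the tables of the other projects. This gives a disguise at $\alpha^\ell$ with the same pattern, and the gains add up to the original gain. If all these disguises are trivial, so is the original one, since an average of distributions is a point mass only if each of them is that point mass. A strictly sound portfolio thus becomes a strictly sound profile.

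In this section and the next we fix a strictly sound profile $\alpha$. By (F1), an arbitrarily small change makes its probabilities rational, and we assume this has been done. Put $u=W(\alpha)/n$. The first result extends strict soundness to deviations that violate (2).

**Lemma 4** *There are $\kappa,\Lambda>0$ with the following property. For every pattern, all maps $\beta_i$ from tables to $\Delta(A_i)$ not depending on $\xi^{(i)}$, and every map $\eta$ from tables to $\Delta(Y)$,*

$$\mathbb E\Big[r\cdot\eta-\sum_i v_i(\beta_i)\Big]-W(\alpha)+\kappa\sum_{i\ne k}\mathbb E\|\beta_k-\xi_k^{(i)}\|\le\Lambda\sum_i\mathbb E\|\eta-\pi(\beta_i,\xi^{(i)})\|.\tag{6}$$

*The sum with $i\ne k$ runs over ordered pairs.*

**Proof.** There are finitely many patterns, so fix one. The pairs $(\beta,\eta)$ form a polytope on which the left side is affine. Let $Q$ be the subpolytope defined by (2). By strict soundness, for small $\kappa$ the left side is nonpositive at every vertex of $Q$, and hence on $Q$.

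Suppose that $Q$ is nonempty. By Hoffman (1952), the distance from a point to the solution set of a feasible finite linear system is at most a constant times the violation of the system. The distance from $(\beta,\eta)$ to $Q$ is therefore at most a constant times the sum on the right, and (6) follows. If $Q$ is empty, that sum has a positive minimum, and (6) holds for large $\Lambda$. ∎

The second result gives a balanced contract that could be used with a mediator. It is a strict version of the duality in Rahman and Obara (2010).

**Lemma 5** *There are vectors $t_i(a)\in\mathbb R^Y$, $a\in S$, with $\sum_i t_i(a)=r$, such that for every $i$ and every $P:S_i\to\Delta(A_i)$,*

$$\mathbb E_{a\sim\alpha}\big[t_i(a)\cdot\pi(P(a_i),a_{-i})-v_i(P(a_i))\big]\le u-\kappa\,\mathbb E\|P(a_i)-a_i\|,\tag{7}$$

*with equality when $P$ is the identity.*

**Proof.** Consider the linear program that maximizes

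$$\mathbb E\Big[r\cdot\eta(a)-\sum_i v_i(P_i(a_i))+\kappa\sum_i\|P_i(a_i)-a_i\|\Big]$$

over maps $P_i$ and unrestricted vectors $\eta(a)$, subject to $\pi(P_i(a_i),a_{-i})-\eta(a)=0$ for all $i$ and $a\in S$. By Lemma 4, the identity maps are optimal. By linear programming duality, there are multipliers $\alpha(a)t_i(a)$ for which this solution maximizes the Lagrangian.

Since $\eta$ is unrestricted, $\sum_i t_i(a)=r$. Maximization over $P_i$ gives (7), with the obedient payoff of partner $i$ in place of $u$. These payoffs add up to $W(\alpha)$, so constant transfers make each of them equal to $u$. ∎

Increasing $\Lambda$ if necessary, we assume that it exceeds $\kappa$ and the absolute value of every component of every $t_i(a)$.

## 5 Contracts for Many Projects

Let $N$ be a large integer such that every $N\alpha_k(a_k)$ is an integer. Terms written $o(1)$ tend to zero as $N\to\infty$, uniformly in all the variables introduced below.

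Let $\Omega_k$ be the set of sequences in $S_k^N$ with empirical distribution $\alpha_k$, and give $\Omega=\prod_k\Omega_k$ the uniform distribution. Each $\omega\in\Omega$ will label a class of projects. Partner $k$ privately draws a *seed* $\theta_k$ uniformly from $\{1,\dots,N\}$ and plays

$$x_k^{\theta_k}(\omega)=\omega_k(\theta_k)$$

on every project of class $\omega$. We call this plan a *codeword*, and we call the pairs $(k,\theta_k)$ the *coordinates* of $\omega$.

For $b:\Omega\to\Delta(A_i)$ and $Z:\Omega\to\Delta(Y)$, let $v_i(b)$ and $r(Z)$ denote average cost and average revenue over $\Omega$. Norms of such functions are also averaged over $\Omega$. Put

$$Z(b,\theta_{-i})=\pi(b,x_{-i}^{\theta}),\qquad Z^\theta=\pi(x^\theta),\qquad F_i^\theta(Z)=\mathbb E\big[t_i(x^\theta(\omega))\cdot Z(\omega)\big].$$

Thus $F^\theta$ is the contract of Lemma 5 with the codewords in the role of recommendations. Let $d_i(b)$ be the distance from $b$ to the nearest codeword of partner $i$.

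The coordinates of $\omega_k$ are draws without replacement. This gives three facts.

**(a)** The profile $x^\theta(\omega)$ has distribution exactly $\alpha$, both for fixed $\theta$ and random $\omega$, and for fixed $\omega$ and random $\theta$.

**(b)** Given any possible values of $O(\sqrt N)$ coordinates, the conditional distribution of up to $n^2$ other coordinates is within $o(1)$ of the corresponding product of the $\alpha_k$.

**(c)** Distinct codewords of a partner are at distance at least $h$, where $h>0$ does not depend on $N$.

A deviator may correlate his plan with some codewords of the others. We first show that he is unlikely to choose the right ones. The method is the energy increment argument familiar from regularity lemmas.

Call a set $J$ of coordinates *regular* for $b$ if $|J|\le n^2\sqrt N$ and, for every set $H$ of at most $n^2$ coordinates,

$$\mathbb E\,\big|\mathbb E[b\mid\omega_{J\cup H}]-\mathbb E[b\mid\omega_J]\big|_2^2\le N^{-1/2},$$

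where $|\cdot|_2$ is the Euclidean norm. Call $(b,\theta_{-i})$ *plausible* if some regular set for $b$ contains none of the coordinates $(k,\theta_k)$, $k\ne i$. A codeword $x_i^{\theta_i}$ is plausible with every $\theta_{-i}$, since we can take $J=\{(i,\theta_i)\}$.

**Lemma 6** *For every $b$, the pair $(b,\theta_{-i})$ is plausible with probability at least $1-n^2/\sqrt N$. If $(b_i,\theta_{-i}^i)$ is plausible for each $i$, then for every $Z$,*

$$r(Z)-\sum_i v_i(b_i)-W(\alpha)+\kappa\sum_{i\ne k}\big\|b_k-x_k^{\theta_k^i}\big\|\le\Lambda\sum_i\|Z-Z(b_i,\theta_{-i}^i)\|+o(1).\tag{8}$$

*If $(b,\theta_{-i})$ is plausible, then for every $\theta_i$,*

$$F_i^\theta(Z(b,\theta_{-i}))-v_i(b)\le u-\kappa\|b-x_i^{\theta_i}\|+o(1).\tag{9}$$

**Proof.** Start with $J=\emptyset$, and add $H$ to $J$ whenever it violates the regularity inequality. Each step raises $\mathbb E|\mathbb E[b\mid\omega_J]|_2^2$ by more than $N^{-1/2}$. This quantity lies in $[0,1]$, so we reach a regular set in at most $\sqrt N$ steps. The seeds hit this set with probability at most $|J|/N$, which proves the first claim.

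Now let $(b,\theta_{-i})$ be plausible, with regular set $J$. Let $H$ be a set of at most $n^2$ coordinates containing all $(k,\theta_k)$, $k\ne i$, and let $H'$ consist of its other elements. We claim that, pointwise,

$$\mathbb E[b\mid\omega_H]=\mathbb E[b\mid\omega_{H'}]+o(1).\tag{10}$$

By regularity and Jensen's inequality, replacing $b$ with $\mathbb E[b\mid\omega_J]$ changes both conditional expectations by $o(1)$ in mean square. The change is also $o(1)$ pointwise, since by (b) every value of $\omega_H$ has probability bounded away from zero. It remains to prove (10) for bounded functions of $\omega_J$. By Bayes' rule,

$$\Pr(\omega_J\mid\omega_H)=\Pr(\omega_J\mid\omega_{H'})\,\frac{\Pr(\omega_{H\setminus H'}\mid\omega_{J\cup H'})}{\Pr(\omega_{H\setminus H'}\mid\omega_{H'})}.$$

The set $H\setminus H'$ is disjoint from $J\cup H'$, so the ratio is $1+o(1)$ by (b). This proves (10).

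To obtain (8), choose for each $k$ exactly $n$ distinct seeds which include all the $\theta_k^i$, $i\ne k$. Let $H$ be the resulting set of coordinates. Then $\xi=\omega_H$ is a table, its distribution is within $o(1)$ of the product distribution, and the positions of the $\theta_k^i$ define a pattern. Let $\eta=\mathbb E[Z\mid\xi]$, and let $\beta_i$ be the conditional expectation of $b_i$ given the entries other than $\xi^{(i)}$. By (10), $\beta_i=\mathbb E[b_i\mid\xi]+o(1)$.

Apply (6). Its left side equals that of (8) up to $o(1)$, because every term is affine. Moreover,

$$\eta-\pi(\beta_i,\xi^{(i)})=\mathbb E[Z-Z(b_i,\theta_{-i}^i)\mid\xi]+o(1).$$

Jensen's inequality now gives (8).

To obtain (9), use (10) with $H=\{(k,\theta_k):1\le k\le n\}$, and apply (7) to $P(a_i)=\mathbb E[b\mid x_i^{\theta_i}=a_i]$. ∎

We next remove the dependence of the contract on the seeds. Near $Z^\theta$ we use $F^\theta$. Elsewhere we adapt the rule of Legros and Matthews (1993): each partner receives the least cost at which he could have caused the outcome, and the remainder is divided equally. Here the minimum runs only over plausible explanations.

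**Lemma 7** *Let $\rho=\kappa h/(8\Lambda)$. For large $N$ there are functions $F_i$, bounded uniformly in $N$, with $\sum_iF_i(Z)=r(Z)$ and the following properties.*

*(i) $F(Z)=F^\theta(Z)$ whenever $\|Z-Z^\theta\|\le2\rho$.*

*(ii) If $(b,\theta_{-i})$ is plausible and $d_i(b)\ge\rho$, then for every $Z$,*

$$F_i(Z)-v_i(b)\le u-\kappa\rho+\Lambda\|Z-Z(b,\theta_{-i})\|+o(1).\tag{11}$$

*(iii) $F$ is invariant under the permutations of $\Omega$ obtained by permuting the $N$ positions of each $\omega_k$.*

**Proof.** Let $(b,\theta_{-i})$ be plausible, and let $\tau$ be a seed profile with $x_{-i}^\tau\ne x_{-i}^\theta$. Apply (8) with $Z=Z^\tau$, using $(b,\theta_{-i})$ for partner $i$ and $(x_j^{\tau_j},\tau_{-j})$ for every $j\ne i$. By (a) and (c),

$$v_i(\alpha_i)-v_i(b)\le\Lambda\|Z^\tau-Z(b,\theta_{-i})\|-\kappa h+o(1).\tag{12}$$

Thus forging another partner's codeword is costly whenever it is possible.

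If $x^\theta\ne x^\tau$, choose $i$ with $x_{-i}^\theta\ne x_{-i}^\tau$ and take $b=x_i^{\theta_i}$ in (12). We get $\|Z^\tau-Z^\theta\|\ge8\rho-o(1)$. The balls in (i) are therefore disjoint for distinct codeword profiles, and (i) defines $F$ on their union. Outside this union put

$$F_i(Z)=w_i(Z)+\frac1n\Big(r(Z)-\sum_j w_j(Z)\Big),$$

where

$$w_i(Z)=\inf_{(b,\theta_{-i})\text{ plausible}}\big\{v_i(b)-\kappa d_i(b)+\Lambda\|Z-Z(b,\theta_{-i})\|\big\}.$$

Both parts of $F$ are balanced and uniformly bounded. Permuting positions preserves the uniform distribution and only relabels seeds, codewords and regular sets. This gives (iii).

To prove (ii), write $e=\|Z-Z(b,\theta_{-i})\|$. There are three cases.

Suppose that $Z$ lies outside the balls. By (8), $r(Z)-\sum_jw_j(Z)\le W(\alpha)+o(1)$. Hence

$$F_i(Z)\le u+w_i(Z)+o(1)\le u+v_i(b)-\kappa\rho+\Lambda e+o(1).$$

Suppose that $Z$ lies in the ball around $Z^\tau$ and $x_{-i}^\tau=x_{-i}^\theta$. Then (11) follows from (9) with $\theta_i=\tau_i$, because $F_i^\tau$ is Lipschitz with constant $\Lambda$.

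Finally, suppose that $Z$ lies in that ball and $x_{-i}^\tau\ne x_{-i}^\theta$. Since $F_i^\tau(Z^\tau)=u+v_i(\alpha_i)$, we have $F_i(Z)\le u+v_i(\alpha_i)+2\rho\Lambda$. Together with (12), this gives

$$F_i(Z)-v_i(b)\le u+4\rho\Lambda-\kappa h+\Lambda e+o(1)=u-\kappa h/2+\Lambda e+o(1).$$

As $\rho\le h/2$, (11) holds again. ∎

**Proof of Theorem 3.** Put $N$ projects in each class, so that $T=N|\Omega|$. Let $\hat Z(\omega)$ be the empirical distribution of outputs in class $\omega$, and pay $s_i=TF_i(\hat Z)$. This contract satisfies (1). We show that uniformly chosen codewords form an equilibrium. By (a), its welfare per project is $W(\alpha)$.

By Lemma 7(iii), the joint distribution of the shares is the same for all seed profiles. Every codeword of partner $i$ costs $Tv_i(\alpha_i)$. He is therefore exactly indifferent among his codewords.

Consider any pure plan of partner $i$, and let $b(\omega)$ be its empirical distribution of actions in class $\omega$. Given $\theta_{-i}$, the mean of $\hat Z$ is $Z(b,\theta_{-i})$. By independence and the Cauchy–Schwarz inequality,

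$$\mathbb E\|\hat Z-Z(b,\theta_{-i})\|\le\sqrt{|Y|/N}.\tag{13}$$

Changing one output changes this norm by at most $2/T$. By the bounded differences inequality (McDiarmid (1989)), the norm exceeds its mean by $z$ with probability at most $e^{-z^2T/2}$. Hence, for large $N$,

$$\Pr\big(\|\hat Z-Z(b,\theta_{-i})\|>\rho\big)\le e^{-\rho^2T/8}.\tag{14}$$

Suppose first that $d_i(b)\le\rho$, and let $x_i^{\theta_i}$ be a nearest codeword. Then $\|Z(b,\theta_{-i})-Z^\theta\|\le\rho$ for every $\theta_{-i}$. By (14) and Lemma 7(i), we can replace $F_i$ by the linear function $F_i^\theta$ with an expected error of $O(e^{-\rho^2T/8})$. Average over $\theta_{-i}$, using (a) for each fixed $\omega$, and apply (7) to $P(a_i)=\mathbb E[b\mid x_i^{\theta_i}=a_i]$. The payoff per project is at most

$$u-\kappa d_i(b)+O(e^{-\rho^2T/8}).$$

The same computation shows that a codeword yields $u+O(e^{-\rho^2T/8})$. A plan that is not a codeword has $d_i(b)\ge2/T$, so it is strictly worse for large $N$.

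Suppose next that $d_i(b)>\rho$. By Lemma 6, the boundedness of $F$, (11) and (13), the payoff per project is at most $u-\kappa\rho+o(1)$. This is again strictly worse. We conclude that $V_\infty\ge W(\alpha)$, which proves (5).

It remains to impose limited liability when $r\ge0$. Normalize $\min v_i=0$. Any equilibrium under equal sharing has nonnegative welfare, so we may assume $W(\alpha)>0$. Fix the contract above with $N$ so large that every equilibrium payoff $U_i$ is positive. There is $\delta>0$ such that every plan other than a codeword loses at least $\delta$.

Take $B$ blocks of $T$ projects, with independent seeds in each block. Let $X_i$ be the sum of the shares assigned to partner $i$ by the $B$ contracts. Total revenue is $X=\sum_iX_i\ge0$. Pay instead

$$s_i'=X\,\frac{X_i^+}{\sum_jX_j^+},$$

with all shares zero if the denominator vanishes, in which case $X=0$. This contract is balanced, satisfies $0\le s_i'\le X_i^+$, and agrees with $(X_i)$ when all the $X_j$ are nonnegative.

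The joint distribution of the $X_j$ is the same for all sequences of seeds, so exact indifference is preserved. When everyone uses codewords, each $X_j$ is a sum of $B$ independent bounded variables with a common positive mean. It is negative with exponentially small probability. Codewords therefore give partner $i$ the payoff $BU_i+o(1)$ as $B\to\infty$.

Under any other pure plan, with total cost $C\ge0$, we have $\mathbb EX_i-C\le BU_i-\delta$, and the block payments are still independent and bounded. If $\mathbb EX_i\ge BU_i/2$, then $\mathbb EX_i^+=\mathbb EX_i+o(1)$, and the payoff is at most $BU_i-\delta+o(1)$. Otherwise the payoff is at most $\mathbb EX_i^+\le BU_i/2+O(\sqrt B)$. Both estimates are uniform over plans. For large $B$ no deviation is profitable, and $V_\infty^+\ge W(\alpha)$. ∎

## 6 First-Best Partnership Contracts

We say that $a_i$ is *strictly admissible* against $\alpha_{-i}$ if, for every mixed action $\beta_i\ne a_i$,

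$$\pi(\beta_i,\alpha_{-i})=\pi(a_i,\alpha_{-i})\quad\text{implies}\quad v_i(\beta_i)>v_i(a_i).\tag{15}$$

This is the strict form of Cheng's condition. It makes no comparison between the deviations of different partners.

**Theorem 8** *Suppose that every action is strictly admissible against every mixed profile of the other partners. Then $V_\infty=W^*$. If $r\ge0$, then also $V_\infty^+=W^*$.*

**Proof.** We first show that no disguise at a completely mixed profile saves costs. More precisely, for all $i\ne j$ and every table,

$$v_i(\beta_i(\xi))\ge v_i(\xi_i^{(j)}),\quad\text{with equality only if }\beta_i(\xi)=\xi_i^{(j)}.\tag{16}$$

For every $k\ne i,j$, replace the entry $\xi_k^{(i)}$ by the value $z_k=\xi_k^{(j)}$. This changes neither $\beta_i(\xi)$ nor $\xi_i^{(j)}$. Now hold all entries fixed except $p=\xi_i^{(j)}$ and $q=\xi_j^{(i)}$. Then $\beta_i$ is a function $P(p)$, $\beta_j$ is a function $Q(q)$, and (2) says

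$$\pi(P(p),q,z)=\pi(p,Q(q),z)\quad\text{for all } p\in A_i,\ q\in A_j.$$

Let $\mu$ be a stationary distribution of the Markov matrix $Q$. Averaging over $q\sim\mu$ gives $\pi(P(p),\mu,z)=\pi(p,\mu,z)$. Hence (16) follows from (15).

Let $a^*$ be efficient. Let $\alpha_i$ play $a_i^*$ with probability $1-\varepsilon$ and a uniformly chosen action otherwise. By Theorem 3, it is enough to show that $\alpha$ is strictly sound for small $\varepsilon>0$. By (F1) and (F2), we may fix one nontrivial disguise, which is simple or has an inconsistent pattern, and show that its gain is negative for small $\varepsilon$.

For any $j\ne j'$, the gain is the expectation of

$$g(\xi)=\Big[W(\beta_j,\xi^{(j)})-W(\xi_j^{(j')},\xi^{(j)})\Big]-\sum_{i\ne j}\Big[v_i(\beta_i)-v_i(\xi_i^{(j)})\Big].\tag{17}$$

Let $\xi^*$ be the table whose entries all agree with $a^*$. If $\beta_i(\xi^*)\ne a_i^*$ for some $i$, choose $j\ne i$. Efficiency and (16) give $g(\xi^*)<0$, and the gain converges to this number as $\varepsilon\to0$.

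Suppose instead that $\beta(\xi^*)=a^*$, so that $g(\xi^*)=0$. Call a table *adjacent* if it differs from $\xi^*$ in exactly one entry. On such a table the first bracket in (17) is nonpositive:

- If the changed entry belongs to $\xi^{(j)}$, then $\beta_j=a_j^*$ and the bracket is zero.
- If it is $\xi_j^{(j')}$, then $\beta_{j'}=a_{j'}^*$. By (2), the two profiles in the bracket have the same output distribution, and (16) applies.
- Otherwise the second profile is $a^*$, and efficiency applies.

By (16), $g\le0$ on all adjacent tables.

There are also $i\ne j$ and an adjacent table on which $\beta_i\ne\xi_i^{(j)}$. For a simple disguise this follows from nontriviality. For an inconsistent pattern, two of the indices $c(j,i)$ differ for some $i$, and after changing one of these two entries, $\beta_i$ cannot equal both. Use the resulting $j$ in (17). Then $g<0$ on a table whose probability is of order $\varepsilon$. Tables with two or more changed entries have total probability $O(\varepsilon^2)$. The gain is therefore negative for small $\varepsilon$. ∎

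**Remark 9** The hypothesis holds if actions are real numbers, $E$ is strictly increasing and concave in each action, and each $v_i$ is increasing and strictly convex. A non-detectable $\beta_i\ne a_i$ cannot be pure, and by concavity its mean is at least $a_i$. Hence it costs strictly more than $a_i$.

In the class of games solved by Cheng (2004), no hypothesis is needed.

**Theorem 10** *With two partners and two actions each, $V_\infty=W^*$. If $r\ge0$, then also $V_\infty^+=W^*$.*

**Proof.** Let $a^*$ be efficient. If one partner cannot affect the output distribution at $a^*$, his action is a cheapest one, and giving all revenue to the other implements $a^*$. Assume therefore that both can affect it.

Take a nontrivial simple disguise at a completely mixed profile. Neither map is the identity, since otherwise (4) would force the other to be the identity too. With two actions we can write $P_i(a_i)=a_i+\lambda_i(\mu_i-a_i)$, where $\lambda_i>0$ and $\mu_i$ is stationary for $P_i$. Averaging (4) over either stationary distribution gives

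$$\pi(a_1,\mu_2)=\pi(\mu_1,a_2)=\pi(\mu)\quad\text{for all } a.$$

Since $\pi$ is not constant, (4) now gives $\lambda_1=\lambda_2$. The gain is thus $\lambda_1[W(\mu)-W(\alpha)]$.

If $W(\mu)=W^*$ for some such disguise, then nobody affects output at $\mu$ and each $\mu_i$ minimizes cost. Equal sharing then implements $\mu$. Otherwise, by (F1) and (F2), every completely mixed profile sufficiently near $a^*$ is strictly sound, and Theorem 3 applies. ∎

## 7 Second-Best Partnership Contracts

We now give conditions under which the two bounds of Theorem 3 agree.

**Theorem 11** *Fix $\pi$ and $r$. For all cost vectors outside a set of Lebesgue measure zero, the following holds. If $n=2$, or if each partner can affect the output distribution when the others take their cheapest actions, then $V_\infty=\overline V$. If in addition $r\ge0$, then $V_\infty^+=\overline V$.*

**Proof.** Excluding finitely many hyperplanes, assume that the costs of each partner are distinct and that $W$ takes distinct values at distinct pure profiles. We show that $\underline V=\overline V$.

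*Step 1.* For almost all costs, a profile at which no simple disguise has positive gain is a limit of profiles, with the same support, at which every nontrivial simple disguise has negative gain.

Fix a support $S$ and a nonempty set $\mathcal P$ of nontrivial vertices of its polytope of simple disguises. Call $v$ exceptional if there is a profile $\alpha$ with support $S$ at which all the gains $G(\alpha,P)$, $P\in\mathcal P$, vanish, and some convex combination of their gradients vanishes. Gradients are taken among profiles with support $S$.

If $v$ is not exceptional for any $(S,\mathcal P)$, the separation theorem gives a direction that strictly lowers all the binding nontrivial gains, and the claim follows. It remains to show that each exceptional set is null.

This set is semialgebraic, so if it is not null it contains an open set. A semialgebraic correspondence with nonempty values on an open set has a selection that is continuously differentiable on some open subset (van den Dries (1998)). Let $\alpha(v)$ be such a selection. At one point of this subset, differentiate the identities $G(\alpha(v),P)=0$ with respect to $v$, and combine them with the weights that annihilate the gradients in $\alpha$.

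The corresponding convex combination $\bar P$ is a nontrivial simple disguise, and the partial derivative of its gain with respect to $v$ is zero. By (3), this means that $\alpha_i\bar P_i=\alpha_i$ for every $i$. If only partner $i$ changes his strategy, to $\alpha_i'\in\Delta(S_i)$, we can compute the revenue term through another partner's deviation and obtain

$$G((\alpha_i',\alpha_{-i}),\bar P)=v_i(\alpha_i')-v_i(\alpha_i'\bar P_i).$$

This affine function has zero value and zero gradient at $\alpha_i$. Thus $v_i(\bar P_i(a_i))=v_i(a_i)$ on $S_i$. Draw $a_i\sim\alpha_i$ and then $a_i'\sim\bar P_i(a_i)$. Both have distribution $\alpha_i$, so

$$\mathbb E\big(v_i(a_i')-v_i(a_i)\big)^2=\mathbb E\,v_i(a_i')^2-\mathbb E\,v_i(a_i)^2=0.$$

Costs are distinct, so $\bar P$ is trivial. This contradiction proves Step 1. When $n=2$, all patterns are consistent, and the theorem follows from (F2).

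*Step 2.* Under the second hypothesis, for every $k$ there is a strictly sound profile $\gamma^k$ in which partner $k$ randomizes.

Let $a_{-k}$ consist of the cheapest actions, and let $a_k$ maximize $W(\cdot,a_{-k})$. The polytope of distributions that $k$ can produce against $a_{-k}$ has an extreme point other than $\pi(a)$. Let $a_k'$ be the cheapest action producing that point. It is strictly admissible against $a_{-k}$, and $D=W(a)-W(a_k',a_{-k})$ is positive. In $\gamma^k$, partner $k$ plays $a_k'$ with probability $\varepsilon$ and $a_k$ otherwise, while the others play $a_{-k}$.

The gain of a disguise at $\gamma^k$ is

$$\varepsilon D+\mathbb E\Big[W(\beta_k,a_{-k})-W(a)-\sum_{i\ne k}\big(v_i(\beta_i)-v_i(a_i)\big)\Big].$$

The integrand is nonpositive, and it vanishes only when $\beta(\xi)=a$. Fix a nontrivial disguise, and let $m$ be the number of distinct indices $c(i,k)$. If $m=1$, we may take the disguise to be simple by (F2).

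If $\beta\ne a$ on the table whose entries all agree with $a$, the gain is negative for small $\varepsilon$. Otherwise, change just one entry $\xi_k^{(i)}$ of that table to $a_k'$. Then $\beta_i=a_i$, so $\pi(\beta_k,a_{-k})=\pi(a_k',a_{-k})$ by (2). The integrand is at most $-D$ there, with strict inequality unless $\beta_k=a_k'$.

There are $m$ such tables, each with probability $\varepsilon+O(\varepsilon^2)$. If $m\ge2$, the gain is at most $-\varepsilon D+O(\varepsilon^2)$. If $m=1$, nontriviality gives $\beta_k\ne a_k'$, and the term of order $\varepsilon$ is again negative. Step 2 follows from (F1).

*Step 3.* Take a sound portfolio. Repeat it $M$ times and append $\gamma^1,\dots,\gamma^n$. If a pattern is inconsistent in row $k$, every disguise at $\gamma^k$ with that pattern is nontrivial. Hence every disguise of the enlarged portfolio with an inconsistent pattern has negative gain. This remains true after small changes that preserve supports.

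No member of the original portfolio has a simple disguise with positive gain, because it could be combined with trivial disguises at the other members. Perturb these members as in Step 1. By (F2), the enlarged portfolio is then strictly sound. For large $M$ and a small perturbation, its welfare is arbitrarily near that of the original portfolio. ∎

For two partners and almost all costs, the result takes the form

$$\lim_{T\to\infty}V_T=\sup\{W(\alpha):G(\alpha,P)\le0\text{ for every simple disguise } P\text{ at }\alpha\}.$$

By the duality of Lemma 5 with $\kappa=0$, this is the value of balanced one-project contracts with a mediator whose recommendations are independent. We have not determined whether $V_\infty=\overline V$ in all the cases excluded from Theorem 11. The last example shows that the limit can fall short of the first best.

**Example 12** Two partners choose $a_i\in\{0,\frac12,1\}$. Action 1 costs 4 and the other actions are free. Revenue is 12 with probability $a_1a_2$ and is otherwise 0. Then $W^*=W(1,1)=4$. If revenue may be discarded, one project suffices to attain this: pay each partner 6 after success and $-4$ after failure.

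Under (1), either partner can halve the probability of success, by replacing $1$ with $\frac12$ and replacing $\frac12$ with an equal mixture of $\frac12$ and $0$. This is a simple disguise at every profile. If $p$ is the average of the two probabilities of action 1, its gain is $8p-E(\alpha)/2$. Soundness therefore requires

$$16p\le E(\alpha)\le3(1+p)^2,$$

which gives $p\le\frac13$. Hence $W(\alpha)\le3-2p+3p^2\le3$. Equal sharing implements $(\frac12,\frac12)$, with welfare 3. By Proposition 2, $V_T=3$ for every $T$.

If action 0 is removed, Theorem 10 gives $V_\infty^+=4$. The lasting value of breaking the budget in this example thus comes from each partner's ability to wreck a project on his own.
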